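# The Fundamental Rate-Delay Trade-off of Interactive Arg Max Computation with Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that allocates a resource often needs to know only which of $N$ users value it most. We determine, as $N\to\infty$, the least rate at which any interactive code can deliver this information without error, when the values are i.i.d. and feedback is free. If every value has probability $o(1/(N\ln N))$, the least rate is $\ln(eN\ln N)+o(1)$ nats. For the same sources we find the least rate under a limit $\tau$ on the expected number of rounds. The formula is accurate to $O(\ln\ln N)$ when $\tau$ is bounded away from 1, and to $o(1)$ when $\tau\gg(\ln N)^{1/3}$. In the latter range we also find the best rate of scalar quantization. Its loss tends to $\log_2(e/2)\approx0.443$ bits without a delay limit and to zero when $\tau=o(\ln N)$, and heterogeneous quantizers gain only $o(1)$. For uniform sources without a delay limit, we obtain the least rate to within $o(1)$ for every alphabet size.

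## I. Introduction

When a base station schedules a channel or an auctioneer sells an item, the controller must identify the user with the highest utility. Naming one of $N$ users takes $\ln N$ nats. However, no user knows that it is the one to be named, and without interaction almost all of the users' data must be sent [2].

Boyle, Ren, Walsh and Weber [1] showed that interactive scalar quantization greatly reduces this overhead, and they computed its rate-delay trade-off by dynamic programming. Their curves are achievability results. They leave open how much better an arbitrary interactive code can do, how that limit scales, and what is gained by giving different users different quantizers.

We answer these questions for many i.i.d. users. Call a source *fine* if its largest probability is $o(1/(N\ln N))$. For fine sources, the least rate over all interactive codes is
$$\ln(eN\ln N)+o(1).$$
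With at most $\tau$ expected rounds, and $\delta=\ln\frac{\tau}{\tau-1}$, it is
$$\tau\delta\ln N+1+\ln\frac{1-N^{-\delta}}{\delta},$$
up to $O(\ln\ln N)$ when $\tau$ is bounded away from 1, and up to $o(1)$ when $\tau\gg(\ln N)^{1/3}$. It follows that, for fine sources and fixed positive weights on rate and delay, the dynamic program of [1] over all interval quantizers is within $o(1)$ of the best code. When only rate matters, every scalar scheme loses at least $\log_2(e/2)-o(1)$ bits, and a search with random response times recovers this loss.

The main work is the converse. A protocol that stops has certified a threshold between the winners and everyone else. If that threshold is close to the winning value, the protocol has paid to describe the value accurately. If it is far away, we show that the protocol must on average single out a proportional number of losers, each at a price of about $\ln N$. Balancing these two costs gives the $\ln\ln N$ term. A round-by-round entropy inequality then gives the dependence on delay.

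Section II reviews earlier work and Section III defines the model. Section IV proves the lower bounds (cf. Propositions 1–3), and Section V gives matching schemes (cf. Propositions 4 and 5). Section VI combines them into the main results (cf. Theorems 1–3). Section VII lists what remains open.

## II. Related Work

### A. Non-interactive communication

Ren et al. [2] studied the one-round limits for extremum functions. Lossless computation saves little over reproducing the sources, whereas lossy computation can save a great deal. Misra et al. [3] developed the high-resolution theory of scalar quantization for function computation.

### B. Interactive communication: fundamental limits

Ma, Ishwar and Gupta [4] expressed the least sum-rate for independent sources as a minimum of mutual information over protocols. They obtained orders of growth for binary sources, including $\Theta(\log N)$ for the maximum of Bernoulli$(1/N)$ variables. They named the scaling law for large alphabets as an open direction.

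Ma and Ishwar [5] characterized the limit of infinitely many messages by iterated convexification. Torabi, Ren and Walsh [6] evaluated this limit numerically for extremum functions and compared it with optimized scalar quantizers. Together with [1], theirs is the closest work to the present paper. For two uniform sources, Vaishampayan [7] gave a four-bit converse for deterministic single-shot protocols.

Braverman et al. [8] found the exact information cost of the two-party AND function, and Filmus et al. [9] extended this to more parties for a class of distributions. The idea that pointing to one of $N$ players costs order $\log N$ appears in the lower bound of Braverman and Oshman [10]. Lemma 3 is a version of that idea with a sharp leading constant.

### C. Interactive communication: achievability

Descending thresholds followed by collision resolution are standard in opportunistic scheduling [11], and Ramaiyan [12] studied the entropy of the resulting threshold. Our deterministic scheme is of this kind and combines the max search and binary search of [1]. Our randomized scheme adds two known ideas: the random "buzzers" of [8], and the exponential delay used to describe arrival times cheaply [13], [14].

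## III. Problem Model

User $i\in\{1,\dots,N\}$ observes $X_i$. The $X_i$ are i.i.d. with a positive PMF $p$ on $\{1,\dots,L\}$, which may depend on $N$. The controller (CEO) must learn the set $S=\arg\max_iX_i$. As in [1], the CEO relays everything it hears to the users at no cost. Rates are in nats.

A *protocol* starts with a finite-valued public random variable $\Pi_0$, independent of $X$. In round $k$ the users simultaneously send messages $M_{i,k}$ from finite alphabets. Each message is drawn independently from a distribution depending on $X_i$ and the history $\Pi_{k-1}$. The protocol ends at a stopping time $T$, bounded by some integer $r$, and later messages are empty. The transcript $\Pi=\Pi_r$ must determine $S$.

The *rate* is $I(X;\Pi)$ and the *delay* is $\mathbb ET$. Let $R^*(\tau)$ be the infimum of the rate over protocols with delay at most $\tau$.

A protocol is *scalar* if each $M_{i,k}$ is a function of $(X_i,\Pi_{k-1})$. Its rate is then $H(\Pi\mid\Pi_0)$, the entropy-coded rate used in [1]. Its quantizers may differ between users, and their bins need not be intervals. Let $R_{\rm sq}(\tau)$ be the corresponding infimum.

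*Remark (operational meaning).* By [4, Corollary 1], $R^*(\infty)$ is the least sum-rate of block codes with vanishing error probability and arbitrarily many rounds. For every $\tau$, $R^*(\tau)$ is also the least expected length per instance of zero-error, prefix-free block codes with common randomness that answer an instance after at most $\tau$ rounds on average.

For achievability, run $n$ copies of a protocol and send each block of messages by exact channel simulation. A channel with mutual information $I$ bits costs at most $I+\log_2(I+1)+5$ bits [15], so the excess per instance vanishes. For the converse, use the standard embedding: place the input in a uniformly chosen instance, sample earlier instances publicly, and sample later ones privately. By the chain rule, the resulting rate is at most the expected length per instance.

Write
$$\Lambda=\ln N,\qquad \varepsilon=N\max_xp(x),\qquad \delta=\ln\frac{\tau}{\tau-1},\qquad m(a)=\frac a{1-e^{-a}}.$$
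A source is fine when $\varepsilon\Lambda\to0$. We assume throughout that $\tau\in[\tau_0,\infty]$ for a fixed $\tau_0>1$. Implied constants may depend on $\tau_0$, but not on the protocol. The function $m$ is convex and increasing, with $1\le m(a)\le1+a$ and $m(a)=1+a/2+O(a^2)$.

The trade-off will be described by
$$\Psi_c(a)=c\,m(a)+1+\ln\frac{1-e^{-ca}}a=1+\ln c+\frac{ca}2\coth\frac a2+\ln\frac{\sinh(ca/2)}{ca/2},\tag{1}$$
extended by continuity to $a=0$. The second form shows that $\Psi_c$ is convex and increasing on $[0,\infty)$, with slope at most $c$. Note that $\Psi_\Lambda(0)=\ln(eN\ln N)$.

We work in quantile coordinates. Divide $(0,N]$ into consecutive intervals, called *levels*, of lengths $Np(L),\dots,Np(1)$. Let $Y_i$ be uniform on the level corresponding to $X_i$. Then the $Y_i$ are i.i.d. uniform on $(0,N]$, smaller is better, and $I(Y;\Pi)=I(X;\Pi)$.

Put $Y^*=\min_iY_i$ and $J=\arg\min_iY_i$. These are independent, $J$ is uniform, and
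$$\mathbb P(Y^*>y)\le e^{-y},\qquad \mathbb EY^*=\frac N{N+1},\qquad h(Y^*)=1-\frac1N.$$

We will use the standard bound, for a random variable $U$ on $\{0,1,\dots\}$ and $\beta>0$,
$$H(U)\le\beta\,\mathbb EU-\ln(1-e^{-\beta}).\tag{2}$$
Equality holds for the geometric law with ratio $e^{-\beta}$. In particular $H(U)\le1+\ln(1+\mathbb EU)$, and $H(U)\to0$ as $\mathbb EU\to0$.

**Lemma 1.** *Divide $(0,N]$ into consecutive intervals ("cells") of length at most $\bar d=O(1)$. Let $C_i$ be the index of the cell containing $Y_i$, let $C^*=\min_iC_i$, and let $B_0=\{i:C_i=C^*\}$. Then*
$$\mathbb E|B_0|\le m(\bar d)+O(1/N),\qquad \mathbb E\big[|B_0|(|B_0|-1)\big]=O(\bar d).$$
*If all cells but the last have length at least $d$, then $\mathbb EC^*\le1/(1-e^{-d})$.*

*Proof.* Let cell $v$ be $(y_{v-1},y_v]$, with length $d_v$. For $0<\gamma\le1$,
$$\sum_vd_ve^{-\gamma y_{v-1}}=\sum_v\frac{m(\gamma d_v)}{\gamma}\big(e^{-\gamma y_{v-1}}-e^{-\gamma y_v}\big)\le\frac{m(\bar d)}\gamma.$$
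The two moments are at most $\sum_vd_v^{\,j}(1-y_{v-1}/N)^{N-j}$ for $j=1,2$, so we may take $\gamma=1-j/N$. Finally, $\mathbb P(C^*>v)\le e^{-vd}$. ∎

The next lemma is the usual rectangle property (cf. [4, Lemma 1]).

**Lemma 2.** *Given $\Pi_{k-1}$, the pairs $(Y_i,M_{i,k})$ are independent across users. The transcript determines a level endpoint $t$ with $Y_i\le t$ for $i\in S$ and $Y_i>t$ for $i\notin S$. If $|S|\ge2$, all members of $S$ lie in the level ending at $t$.*

*Proof.* The likelihood of a history is a product of one factor per user, which gives independence. The final posterior is therefore supported on a product set on which $S$ is constant. Take $t$ to be the right endpoint of the last level possible for a member of $S$. If $|S|\ge2$, the winners' values are independent and almost surely equal, hence constant. ∎

## IV. Lower Bounds via Exposed Users

Fix a protocol of rate $R$ and delay at most $\tau$. Unless stated otherwise, $N$ is large and $\varepsilon\le\Lambda$. Choose a level endpoint $D\in[\Lambda,2\Lambda]$ and set
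$$\theta=\Lambda^{-8},\qquad c=\Lambda-11\ln\Lambda,\qquad \mathcal A=\{Y^*\le D\}.$$
We write $\mathbb E[Z;\mathcal A]$ for $\mathbb E[Z1_{\mathcal A}]$. We have $\mathbb P(\mathcal A^c)\le1/N$ and $\mathbb E[Y^*;\mathcal A^c]=O(\Lambda/N)$.

If the protocol ends with $|S|=1$ and $t>D$, let the winner send one more bit saying whether $Y^*\le D$. If it is, reset $t=D$. This bit is sent only when at most one user lies in $(0,D]$, so it adds $O(\Lambda/N)$ to the rate and delay. It also keeps a scalar protocol scalar. We may thus assume that $\Pi$ determines whether $\mathcal A$ occurs, and that $t\le D$ on $\mathcal A$.

### A. Exposure

User $i$ is *exposed* at time
$$K_i=\min\{k:\mathbb P(Y_i\le D\mid\Pi_k)>\theta\},$$
with $K_i=\infty$ if there is no such $k$. Let $\mathcal H_k=\{i:K_i>k\}$ be the set of *hidden* users. All users are hidden at time 0. On $\mathcal A$, every member of $S$ is eventually exposed. Define
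$$W=\#\{i:K_i<\infty,\ Y_i\le D\},$$
and let $V$ be the index of the level containing $Y^*$. We first show that each loser counted by $W$ costs $c$ nats.

**Lemma 3.** *We have*
$$I(Y;\Pi\mid J,Y^*)\ge c(\mathbb EW-1)-4/\Lambda,\qquad I(Y;\Pi\mid S,V)\ge c(\mathbb EW-\mathbb E|S|)-4/\Lambda.$$

*Proof.* For any events $E,F$, the Donsker–Varadhan inequality with test function $c1_E1_F$ gives
$$I(1_E;1_F)\ge c\,\mathbb P(E\cap F)-e^c\,\mathbb P(E)\mathbb P(F).$$
Condition on $(J,Y^*)$, or on $(S,V)$. The users other than $J$, or outside $S$, are then independent, and each lies in $(0,D]$ with probability at most $D/N$. By independence and data processing, the conditional information is at least the sum over these users of $I(1_{Y_i\le D};1_{K_i<\infty})$.

Apply the displayed inequality to each term and average. The positive terms give at least $c(\mathbb EW-1)$, or $c(\mathbb EW-\mathbb E|S|)$. The maximal inequality for nonnegative martingales gives $\mathbb P(K_i<\infty)\le D/(N\theta)$. The negative terms therefore total at most $e^cD^2/(N\theta)\le4/\Lambda$. ∎

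Next we show that a protocol can clear an interval of hidden users only by risking their exposure. For $0\le y\le D$, define the hidden mass and the expected newly exposed mass,
$$\sigma_k(y)=\sum_{i\in\mathcal H_k}\mathbb P(Y_i\le y\mid\Pi_k),\qquad \alpha_k(y)=\sum_i\mathbb P(K_i=k,\ Y_i\le y\mid\Pi_{k-1}).$$
Put $F_k(y)=\sigma_k(y)+\sum_{j=1}^k\alpha_j(y)$.

**Lemma 4.** *The random variable $\xi=\max_{0\le k\le r}\sup_{y\le D}|F_k(y)-y|$ satisfies $\mathbb E\xi=O(\Lambda^{-2})$.*

*Proof.* Fix $y$, and let $\zeta_{i,k}=1_{K_i>k}\,\mathbb P(Y_i\le y\mid\Pi_k)\in[0,\theta]$. The $i$th term of $\alpha_k(y)$ equals
$$\alpha_{i,k}=\zeta_{i,k-1}-\mathbb E[\zeta_{i,k}\mid\Pi_{k-1}].$$
Hence $F_k(y)$ is a martingale starting at $y$, with increments $\sum_i(\zeta_{i,k}-\mathbb E[\zeta_{i,k}\mid\Pi_{k-1}])$.

Given $\Pi_{k-1}$, each $\zeta_{i,k}$ is a function of $M_{i,k}$, so the summands are independent. Also
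$$\operatorname{Var}(\zeta_{i,k}\mid\Pi_{k-1})\le\mathbb E[\zeta_{i,k}^2\mid\Pi_{k-1}]-\zeta_{i,k-1}^2+2\theta\alpha_{i,k}.$$
Summing over $i$ and $k$ gives
$$\mathbb E(F_r(y)-y)^2\le2\theta\,\mathbb EF_r(y)\le2\theta D.$$
By Doob's inequality, $\mathbb E\max_k(F_k(y)-y)^2\le8\theta D$.

Take a grid on $[0,D]$ with spacing at most $\Lambda^{-2}$ and $O(\Lambda^3)$ points. The largest squared error over the grid has expectation $O(\theta\Lambda^4)=O(\Lambda^{-4})$. Since each $F_k$ is nondecreasing in $y$, passing to all $y$ adds at most $\Lambda^{-2}$ to the error. ∎

On $\mathcal A$, no hidden user can lie in $(0,t]$ at the end, so $\sigma_r(t)=0$. Since $\mathbb EW=\mathbb E\sum_k\alpha_k(D)$, Lemma 4 gives
$$\mathbb EW\ge\mathbb E[t;\mathcal A]-O(\Lambda^{-2}).\tag{3}$$
Comparing $F_{k-1}(t)$ with $F_r(t)$ also gives, on $\mathcal A$ and for every $k$,
$$\sigma_{k-1}(t)-\alpha_k(t)\le\sum_{j>k}\alpha_j(D)+2\xi.\tag{4}$$

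### B. The round in which the winner is exposed

Let $a_k=\alpha_k(D)/(1-\theta)$, which plays the role of the step size in round $k$. On $\mathcal A$, let $K=K_J$. Small steps cost delay, while large steps expose losers.

**Lemma 5.** *We have*
$$\bar a:=\mathbb E[a_K\mid\mathcal A]\ge\delta-O(\Lambda/N),\tag{5}$$
$$\mathbb EW\ge\mathbb E\Big[m(a_K)+\sum_{k>K}a_k;\ \mathcal A\Big]-O(\Lambda^{-2}).\tag{6}$$

*Proof.* Let $E_k$ be the event that some user in $(0,D]$ is exposed in round $k$. Given $\Pi_{k-1}$, it is a union of independent events indexed by $\mathcal H_{k-1}$. Their probabilities are at most $\theta$ and sum to $\alpha_k(D)$. Since $1-x\ge e^{-x/(1-\theta)}$ on $[0,\theta]$,
$$\mathbb P(E_k\mid\Pi_{k-1})\le1-e^{-a_k}.\tag{7}$$
We have $\mathcal A\cap\{K=k\}\subseteq E_k$, and $a_k=0$ when $T<k$. Therefore
$$\mathbb E\Big[\frac1{1-e^{-a_K}};\ \mathcal A\Big]\le\sum_k\mathbb P(a_k>0)\le\mathbb ET.$$
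Jensen's inequality gives $1-e^{-\bar a}\ge1/\tau-O(\Lambda/N)$, which implies (5).

Let $K'$ be the first $k$ for which $E_k$ occurs. It is finite exactly on $\mathcal A$, where $K'\le K$. Given $\Pi_{k-1}$, the event $\{K'\ge k\}$ depends only on users outside $\mathcal H_{k-1}$, so it is independent of $E_k$. Thus (7) gives
$$\mathbb E[a_k;\ K'\ge k]\ge\mathbb E[m(a_k);\ K'=k].$$
Summing over $k$,
$$\frac{\mathbb EW}{1-\theta}=\mathbb E\sum_ka_k\ge\mathbb E\Big[m(a_{K'})+\sum_{k>K'}a_k;\ \mathcal A\Big].$$
If $K'<K$, then $m(a_{K'})+a_K\ge1+a_K\ge m(a_K)$. We may therefore replace $K'$ by $K$ on the right. Since $\mathbb EW\le D$, (6) follows. ∎

The next lemma limits how much uncertainty about the winning value can survive.

**Lemma 6.** *We have*
$$h(Y^*\mid\Pi,J)\le\mathbb E\Big[\ln\frac{a_K}{1-e^{-ca_K}}+c\sum_{k>K}a_k;\ \mathcal A\Big]+O(1/\Lambda).$$

*Proof.* We construct a test density for $Y^*$ and then bound its normalizing constant.

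*Step 1: hazard rates.* Let $f_{i,k}$ be the density of $Y_i$ given $\Pi_k$. Define $f^+_{i,k}\le f_{i,k-1}$ by
$$f^+_{i,k}(y)\,dy=\mathbb P(Y_i\in dy,\ K_i=k\mid\Pi_{k-1}).$$
For $0<y<D$, put
$$s_k(y)=\sum_{i\in\mathcal H_k}\frac{f_{i,k}(y)}{\mathbb P(Y_i>y\mid\Pi_k)},\qquad \varphi_k(y)=\sum_{i\in\mathcal H_{k-1}}\frac{f^+_{i,k}(y)}{\mathbb P(Y_i>y\mid\Pi_{k-1})}.$$
All denominators are at least $1-\theta$. Let $\rho_k=\varphi_k/s_{k-1}\in[0,1]$, with $0/0=0$, and let $Q_k(y)=\mathbb P(Y^*>y\mid\Pi_k)$. By Lemma 2,
$$\mathbb P(Y^*\in dy,\ K>k\mid\Pi_k)=Q_ks_k\,dy,\qquad \mathbb P(Y^*\in dy,\ K=k\mid\Pi_{k-1})=Q_{k-1}\varphi_k\,dy.$$
In particular, $\rho_k(y)=\mathbb P(K=k\mid\Pi_{k-1},\ Y^*=y,\ K\ge k)$.

*Step 2: the test density.* Fix $\Pi_{k-1}$. By Bayes' rule, the law of $\Pi_k$ given $\{Y^*=y,K>k\}$ has density $s_k/(s_{k-1}-\varphi_k)$ with respect to its law given $\{Y^*>y\}$. Relative entropy is nonnegative, so
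$$\mathbb E\Big[\ln\frac{s_k(y)}{s_{k-1}(y)}\ \Big|\ \Pi_{k-1},\ Y^*=y,\ K>k\Big]\ge\ln(1-\rho_k(y)).$$
Let $g(\rho)=-\frac{1-\rho}\rho\ln(1-\rho)$, extended continuously to $[0,1]$. Write $\mathbb E_y$ for expectation given $Y^*=y$. Since $s_0(y)\ge1$, telescoping gives
$$\mathbb E_y\ln s_{K-1}(y)\ge\sum_k\mathbb E_y\big[1_{K\ge k}(1-\rho_k)\ln(1-\rho_k)\big]=-\mathbb E_y\,g(\rho_K(y)).$$
Thus the function $\omega=s_{K-1}e^{g(\rho_K)}$ satisfies $\mathbb E[\ln\omega(Y^*);\mathcal A]\ge0$.

This function is determined by $(\Pi,J)$. On $\mathcal A$, apply Gibbs' inequality with the density proportional to $\omega$ on $(0,t]$. On $\mathcal A^c$, bound the conditional entropy by $\Lambda$. This gives
$$h(Y^*\mid\Pi,J)\le\mathbb E\Big[\ln\int_0^t\omega;\ \mathcal A\Big]+\frac\Lambda N.\tag{8}$$

*Step 3: the normalizing constant.* The function $e^g$ is concave. Indeed, $g(\rho)=1-\sum_{n\ge1}\rho^n/(n(n+1))$, so the coefficient of $\rho^n$ in $-g''$ is $(n+1)/(n+3)$. The coefficient in $(g')^2$ is
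$$\sum_{i+j=n}\frac1{(i+2)(j+2)}\le\frac{n+1}{2n+4}\le\frac{n+1}{n+3}.$$
Hence $g''+(g')^2\le0$.

Put $u=\int_0^t\varphi_K$, which is almost surely positive on $\mathcal A$. Put $v=\int_0^t(s_{K-1}-\varphi_K)$ and $z=v/u$. Jensen's inequality with weight $s_{K-1}$ yields
$$\ln\int_0^t\omega\le\ln(u+v)+g\Big(\frac u{u+v}\Big)=\ln u+\big[(1+z)\ln(1+z)-z\ln z\big].$$
The bracket is the entropy of a geometric variable with mean $z$. By (2) with $\beta=cu$,
$$\ln\int_0^t\omega\le\ln\frac u{1-e^{-cu}}+cv.$$
The first term increases with $u$, and $u\le a_K$. By (4),
$$v\le\frac{\sigma_{K-1}(t)-\alpha_K(t)}{1-\theta}\le\sum_{k>K}a_k+\frac{2\xi}{1-\theta}.$$
Substitute these bounds into (8) and use $c\,\mathbb E\xi=O(1/\Lambda)$. ∎

### C. The lower bounds

For a fine source, Lemma 1 applied to the levels gives $H(J\mid\Pi)\le\mathbb E\ln|S|\le\mathbb E|S|-1=O(1/\Lambda)$. The chain rule and Lemma 3 then give
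$$R\ge\Lambda+1-h(Y^*\mid\Pi,J)+c(\mathbb EW-1)-O(1/\Lambda).\tag{9}$$
We will also use the following consequence of concavity, valid for $x>0$:
$$\frac{1-e^{-\Lambda x}}{1-e^{-cx}}\le\frac\Lambda c=1+O\Big(\frac{\ln\Lambda}\Lambda\Big).\tag{10}$$

**Proposition 1.** *For a fine source, $R^*(\tau)\ge\Psi_\Lambda(\delta)-O\big((\delta+1/\Lambda)\ln\Lambda\big)$.*

*Proof.* Insert (6) and Lemma 6 into (9). The sums over $k>K$ cancel, leaving
$$R\ge\Lambda-c+\mathbb E[\Psi_c(a_K);\mathcal A]-O(1/\Lambda).$$
The function $\Psi_c$ is convex and increasing with slope at most $c$. Hence (5) gives
$$R\ge\Lambda-c+\Psi_c(\delta)-O(1/\Lambda).$$
By (10), $\Psi_\Lambda(\delta)$ exceeds $\Lambda-c+\Psi_c(\delta)$ by at most $(\Lambda-c)(m(\delta)-1)+\ln(\Lambda/c)$. This has the stated order. ∎

**Proposition 2.** *Suppose the source is fine and $\delta\ln\Lambda\to0$. With $d=\max\{\delta,2/\Lambda\}$,*
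$$R_{\rm sq}(\tau)\ge\Lambda m(d)+1-\ln d-o(1).$$

*Proof.* Condition on a value of $(\Pi,J)$ in $\mathcal A$. If $|S|=1$, the protocol being scalar makes $Y^*$ uniform on a subset of $(0,t]$, of some measure $\beta$. If $|S|\ge2$, then $Y^*$ is a minimum of independent uniform variables on a level $(t-\beta,t]$. In both cases its entropy is at most $\ln\beta$, and the mean of $t-Y^*$ is at least $\beta/2$. By Jensen's inequality,
$$h(Y^*\mid\Pi,J)\le\mathbb P(\mathcal A)\ln\big(2\,\mathbb E[t-Y^*\mid\mathcal A]\big)+\Lambda/N.$$

Put $x=\mathbb EW-1+C\Lambda^{-2}$ for a large constant $C$. By (3), $x\ge\mathbb E[t-Y^*\mid\mathcal A]$. By Lemma 5 and convexity of $m$, $x\ge m(\delta)-1+\Lambda^{-2}$. Now (9) gives
$$R\ge\Lambda+1+cx-\ln(2x)-O(1/\Lambda).$$
Over $x\ge m(\delta)-1$, this is minimized at
$$x_0=\max\{m(\delta)-1,\ 1/c\}=m(d)-1+o(1/\Lambda).$$
Since $2x_0/d\to1$ and $(\Lambda-c)x_0\to0$, the claim follows. ∎

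For a uniform source, max search [1] asks about one level per round until some user answers yes. Its transcript is equivalent to $(S,V)$, so its rate is
$$R_m(N,L)=N\sum_{i=2}^L(i/L)^Nh_b(1/i)=H(S,V),$$
where $h_b$ is the binary entropy function.

**Proposition 3.** *For a uniform source with $L=O(N\ln N)$,*
$$R^*(\infty)\ge R_m(N,L)+\ln(1-N^{-N/L})-o(1).$$

*Proof.* Here $\varepsilon=N/L$. Since $\Pi$ determines $S$,
$$I(Y;\Pi)=H(S,V)-H(V\mid\Pi)+I(Y;\Pi\mid S,V).$$
If $\varepsilon>\Lambda$, then $\mathbb EV-1\le1/(N-1)$, so $H(V)=o(1)$ and we are done.

Otherwise, $U=t/\varepsilon-V$ is a nonnegative integer on $\mathcal A$. By (2),
$$H(V\mid\Pi)\le c\varepsilon\,\mathbb E[U;\mathcal A]-\ln(1-e^{-c\varepsilon})+(\ln L)/N.$$
Moreover,
$$\mathbb E|S|-\varepsilon\mathbb EV=\varepsilon\sum_{v=0}^{L-1}\frac vL\Big(1-\frac vL\Big)^{N-1}\le\frac{\varepsilon^2}N\sum_{v\ge0}ve^{-v\varepsilon/2}\le\frac4N,$$
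and $\mathbb E[\varepsilon V;\mathcal A^c]\le\mathbb E[Y^*+\varepsilon;\mathcal A^c]=O(\Lambda/N)$. Hence Lemma 3 and (3) give
$$I(Y;\Pi\mid S,V)\ge c\varepsilon\,\mathbb E[U;\mathcal A]-O(1/\Lambda).$$
The terms in $U$ cancel, and (10) completes the proof. ∎

## V. Analysis of Achievable Schemes

Let $d=O(1)$, with $\Lambda d$ bounded away from zero. We assume the levels are grouped into consecutive cells with lengths in $[d,\bar d]$, where $\bar d-d=o(1/\Lambda)$ and the last cell may be shorter. For a fine source, greedy grouping achieves this with $\bar d=d+\varepsilon$. We use the notation of Lemma 1.

### A. Median search

Suppose $n$ users are known to lie in a common interval of levels. Each reports whether it lies before, in, or after the level containing the midpoint. Only the users in the first occupied part continue. The search stops when one user remains or that part is a single level.

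A given pair survives into another round with probability at most $1/2$. Every message comes from a member of a surviving pair. The expected number of messages, and hence of rounds, is therefore at most $2n(n-1)$. Each message costs at most $\ln3$. By Lemma 1, median search on $B_0$ adds $O(\bar d)$ to both rate and delay.

### B. Cell search

In round $k$, every user reports whether $C_i=k$. After the first round containing a yes, median search is run on $B_0$. This is a policy of the type studied in [1], since all active users apply the same interval quantizer.

**Proposition 4.**

*(a) If $d\to0$, cell search has rate at most $\Lambda m(d)+1-\ln d+o(1)$ and delay at most $1/(1-e^{-d})+O(d)$.*

*(b) For a fine source, and without assuming $d\to0$, a variant has rate at most $\Lambda m(d)+O(\ln\Lambda)$ and delay at most $1/(1-e^{-d})+O(1/\Lambda)$.*

*Proof.* The first phase lasts $C^*$ rounds, and its transcript is equivalent to $(C^*,B_0)$. By Lemma 1 and (2),
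$$H(C^*)\le1-\ln d+\ln m(d),\qquad H(B_0)\le H(|B_0|)+\Lambda m(d)+o(1).$$
The terms $\ln m(d)$ and $H(|B_0|)$ are $O(1)$, and they vanish as $d\to0$. This proves (a).

For (b), divide each cell greedily into $O(\Lambda)$ subcells of length at most $d/\Lambda+\varepsilon$. A user who says yes names its subcell in the same round, which adds $O(\ln\Lambda)$ to the rate. Median search is needed only in the first occupied subcell. By Lemma 1 applied to the subcells, it adds $O(1/\Lambda)$ to rate and delay. ∎

### C. Delayed cell search

Cell search reveals the winner's cell exactly. Random response times hide part of this information.

Suppose $\Lambda d\to b\in(0,\infty)$. Let $G_i$ be independent geometric variables on $\{0,1,\dots\}$ with ratio $e^{-b}$.

1. User $i$ says yes in round $C_i+G_i$. Equivalently, from round $C_i$ on, it says yes with probability $1-e^{-b}$ in each round. This phase ends in round $\kappa$, the first round with a yes, or the number of cells if that is smaller.
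2. Every user reports whether $C_i\le\kappa$. Let $B$ be the set of users for which this holds, so that $B\supseteq B_0$. If $|B|=1$, stop.
3. Otherwise the members of $B$ send $\kappa-C_i$, and median search is run on $B_0$.

**Proposition 5.** *Delayed cell search has rate at most $\Psi_\Lambda(d)+o(1)$ and delay at most $(1+o(1))/d$.*

*Proof.* Let $G$ be the geometric variable of the lowest-indexed member of $B_0$. It is independent of $X$, and $\kappa\le C^*+G$. Thus $\mathbb E\kappa\le1/d+O(1)$. This proves the delay bound and gives
$$H(\kappa)\le1-\ln d+o(1).\tag{11}$$

A user in $B\setminus B_0$ lies in one of the $G$ cells following the first cell occupied by the other users. Hence
$$\mathbb E\big[|B|-1\mid G\big]\le d/2+G\bar d+o(1/\Lambda).\tag{12}$$
Consequently,
$$H(B)\le H(|B|)+\Lambda\mathbb E|B|\le\Lambda+b/2+b\,\mathbb EG+o(1).\tag{13}$$

Let $\Pi'$ be the transcript before median search. If $|B|=1$, it is determined by $(\kappa,B)$. Otherwise it suffices to record, for each member of $B$, whether it said yes and the number $\kappa-C_i\le G$ in unary. This takes at most $2(|B|-1)(G+2)$ bits. By (12), $H(\Pi'\mid\kappa,B)=o(1)$.

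Fix an integer $j$. With probability $1-o(1)$, only one user has $C_i\le C^*+j$, and there are at least $C^*+j$ cells. On this event, which depends only on $X$, we have $\min\{\kappa-C^*,j\}=\min\{G,j\}$. Letting $N$ and then $j$ tend to infinity gives
$$H(\kappa\mid X)\ge H(G)-o(1)=b\,\mathbb EG-\ln(1-e^{-b})-o(1).\tag{14}$$

Since $I(X;\Pi')\le H(\Pi')-H(\kappa\mid X)$, bounds (11), (13) and (14) yield
$$I(X;\Pi')\le\Lambda+\frac b2+1+\ln\frac{1-e^{-b}}d+o(1)=\Psi_\Lambda(d)+o(1).$$
Median search adds $o(1)$. ∎

## VI. Results

### A. The fundamental rate-delay trade-off

**Theorem 1.** *Let $N\to\infty$ with $N\ln N\cdot\max_xp(x)\to0$. Let $\tau=\tau_N\in[\tau_0,\infty]$ for a fixed $\tau_0>1$, and put $\delta=\ln\frac\tau{\tau-1}$. Then*
$$R^*(\tau)=\tau\delta\ln N+1+\ln\frac{1-N^{-\delta}}\delta+O(\ln\ln N),$$
*where $\tau=\infty$ is read as a limit. If $\tau/(\ln N)^{1/3}\to\infty$, the error term is $o(1)$. In particular,*
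$$R^*(\infty)=\ln(eN\ln N)+o(1),$$
*and if $(\ln N)/\tau\to b\in(0,\infty)$, then*
$$R^*(\tau)=\ln(eN\ln N)+\ln\frac{\sinh(b/2)}{b/2}+o(1).$$

*Proof.* The main term is $\Psi_\Lambda(\delta)$, and the lower bounds are Proposition 1.

For the upper bounds, note that $1/(1-e^{-d})$ has derivative $-1/(4\sinh^2(d/2))$. Apply Proposition 4(b) with $d=\delta+C/\Lambda$. For a large constant $C$, the delay is at most $\tau$ and the rate is at most $\Psi_\Lambda(\delta)+O(\ln\Lambda)$.

Now suppose $\Lambda\delta^3\to0$. Passing to subsequences, we may assume $\Lambda\delta\to b_0\in[0,\infty]$.

If $b_0<\infty$, apply Proposition 5 with $d=b/\Lambda$ for any $b>b_0$. The delay is eventually below $\tau$. Let $b\downarrow b_0$ and use (1).

If $b_0=\infty$, apply Proposition 4(a) with $d=\delta+C\delta^3$. For large $C$ the delay is at most $\tau$. Replacing $\delta$ by $d$ changes the rate bound by $O(\Lambda\delta^3)=o(1)$, and $\ln(1-N^{-\delta})\to0$.

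The two special cases follow from (1). ∎

For example, two rounds on average require $(2\ln2+o(1))\ln N$ nats. This is about 39% more than it takes to name the winner.

### B. The loss of scalar quantization

**Theorem 2.** *Suppose the source is fine and $\tau/(\ln N)^{1/3}\to\infty$. With $d=\max\{\delta,2/\ln N\}$,*
$$R_{\rm sq}(\tau)=\frac d{1-e^{-d}}\ln N+1-\ln d+o(1),$$
*and this rate is attained with all active users applying the same interval quantizer. If $(\ln N)/\tau\to b\in[0,\infty]$, then*
$$R_{\rm sq}(\tau)-R^*(\tau)\longrightarrow\begin{cases}\ln\dfrac e2-\ln\dfrac{\sinh(b/2)}{b/2},&b\le2,\\[2mm]-\ln(1-e^{-b}),&b\ge2.\end{cases}$$

*Proof.* The lower bound is Proposition 2. For the upper bound, use Proposition 4(a) with cell length $d+Cd^3$, as in the proof of Theorem 1. Subtracting the formula of Theorem 1 gives the limit. ∎

At $b=0$ the loss is $\ln(e/2)$ nats, or about $0.443$ bits. The gains from heterogeneous quantizers reported in [1] for small examples thus do not persist for large $N$ in this regime.

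The dynamic program of [1] minimizes a fixed weighted sum of rate and delay. For that objective, scalar quantization is asymptotically optimal.

**Corollary 1.** *Fix $\mu>0$ and suppose the source is fine. The infimum of $I(X;\Pi)+\mu\,\mathbb ET$ over all protocols is*
$$\ln N+\sqrt{2\mu\ln N}+\frac12\ln\frac{\ln N}{2\mu}+1+\frac{2\mu}3+o(1).$$
*The dynamic program of [1], taken over all interval quantizers, attains this value up to $o(1)$.*

*Proof.* Cell search with $d=\sqrt{2\mu/\Lambda}$ is feasible for the dynamic program. By Proposition 4(a), it costs at most the stated value.

By Theorem 1, a protocol with delay at most $\Lambda^{0.4}$ has rate at least $\Lambda+\Lambda^{0.6}/2-O(\ln\Lambda)$, so it is not competitive. Neither is one with delay at least $\Lambda^{0.6}$. For delays in between, the cost is at least
$$\Lambda m(\delta)+1-\ln\delta+\frac\mu{1-e^{-\delta}}-o(1).$$
Expanding, this equals
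$$\Lambda+\Big(\frac{\Lambda\delta}2+\frac\mu\delta\Big)+\frac{\Lambda\delta^2}{12}+\frac\mu2+1-\ln\delta-o(1).$$
The term in parentheses is at least $\sqrt{2\mu\Lambda}$, and it forces $\delta=(1+o(1))\sqrt{2\mu/\Lambda}$ at the minimum. Substituting this into the other terms proves the claim. ∎

### C. Uniform sources of every alphabet size

**Theorem 3.** *For sources uniform on $\{1,\dots,L\}$, as $N\to\infty$ and uniformly in $L\ge2$,*
$$R^*(\infty)=R_m(N,L)+\ln\big(1-N^{-N/L}\big)+o(1).$$

*Proof.* It suffices to treat sequences along which $\varepsilon\Lambda\to\ell\in[0,\infty]$, where $\varepsilon=N/L$. If $\ell=\infty$, max search and Proposition 3 give matching bounds.

Suppose $\ell<\infty$, and put $w_i=\varepsilon(i/L)^{N-1}$. Since $i\,h_b(1/i)=\ln i+1+O(1/i)$,
$$R_m(N,L)=\sum_{i=1}^Lw_i\Big(\ln L+1+O\Big(\frac{L-i+1}i\Big)\Big).$$
The trapezoid rule gives $\sum_iw_i=1+\varepsilon/2+O(\varepsilon^2)$. The error terms sum to
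$$O\Big(\frac{\varepsilon^2}N\sum_{v\ge0}(v+1)e^{-v\varepsilon/2}\Big)=O(1/N).$$
Since $\ln L=\Lambda-\ln\varepsilon$, it follows that
$$R_m(N,L)+\ln(1-N^{-\varepsilon})=\Psi_\Lambda(\varepsilon)+o(1).$$
If $\ell>0$, the lower bound is Proposition 3, and the upper bound is Proposition 5 with the levels as cells. If $\ell=0$, the source is fine and $\Psi_\Lambda(\varepsilon)=\Psi_\Lambda(0)+o(1)$, so Theorem 1 applies. ∎

Computing the pair $(\arg\max,\max)$ requires rate $H(S,V)$, which max search attains. Theorem 3 therefore shows that omitting the maximum saves $-\ln(1-N^{-N/L})+o(1)$ nats. Boyle et al. showed that the corresponding difference vanishes for their schemes when $L$ is fixed. At the fundamental limit, it vanishes if and only if $L=o(N\ln N)$.

## VII. Conclusion

For many users with fine i.i.d. values and free feedback, identifying the best user costs $\ln(eN\ln N)+o(1)$ nats. We found the rate under a limit on expected delay, to within $o(1)$ once the limit is much larger than $(\ln N)^{1/3}$. In that range, homogeneous scalar quantization is asymptotically the best scalar scheme, and its loss lies between zero and $\log_2(e/2)$ bits.

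Several questions remain. When $\tau=O((\ln N)^{1/3})$, our bounds differ by $O(\ln\ln N)$. Our error terms also decay slowly, so the theorems do not determine the limit for small $N$. Finally, the converse relies on error-free computation, and the joint trade-off between rate, delay and distortion proposed in [1] is not addressed here.
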